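# An Approximability Dichotomy for Operational Consistent Query Answering with Uniform Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operational consistent query answering repairs a database by a sequence of deletions. Under the uniform-sequence semantics, the probability of an answer is the fraction of complete repairing sequences whose result entails it. This probability is known to be efficiently approximable for primary keys, while the case of arbitrary keys and functional dependencies (FDs) was left open. We settle it for every set of FDs and every conjunctive query. Assume RP ≠ NP, and set aside the queries that mention no constrained relation or that no consistent database satisfies. Then a fully polynomial-time randomized approximation scheme exists in data complexity if and only if the FDs of every relation are equivalent to a set whose left-hand sides form a chain. The lower bound excludes even inverse-polynomial additive error, and it applies to queries that never mention the offending relation. The upper bound extends to combined complexity for self-join-free queries of bounded generalized hypertreewidth. Under the same assumption, the chain condition also determines when repairing sequences can be efficiently counted or sampled.

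## 1 Introduction

Consistent query answering (CQA) gives meaning to queries over databases that violate their constraints [3]. In the operational version of Calautti, Libkin, and Pieris [9], conflicts are resolved one at a time, by deleting one or both of two conflicting facts. A distribution over the possible runs of this process then assigns a probability to each answer.

Calautti, Livshits, Pieris, and Schneider [11] proposed three such distributions: uniform over the repairs, over the complete repairing sequences, or over the operations available at each step. This paper concerns the second, which weights a repair by the number of ways of reaching it. This distribution couples parts of the database that share no conflict.

**Example 1.1.** Suppose that three facts give different addresses for one customer, in violation of a key. There are twelve complete repairing sequences. Three delete a pair and stop, six delete two facts one after the other, and three delete one fact and then the remaining pair. So some address survives with probability $3/4$.

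Now add an unrelated table whose repair takes exactly $t$ operations. Longer sequences can be interleaved with these operations in more ways, and the probability becomes
$$\frac{3\binom{t+1}{1}+6\binom{t+2}{2}}{3\binom{t+1}{1}+9\binom{t+2}{2}}=\frac{2t+6}{3t+8}.$$
A query about addresses thus reveals how long it takes to repair the other table. ∎

For primary keys, the probability of an answer to a fixed conjunctive query admits a fully polynomial-time randomized approximation scheme (FPRAS) [11]. The same authors later obtained an FPRAS in combined complexity, for self-join-free queries of bounded generalized hypertreewidth [12]. Whether uniform sequences can be handled under arbitrary keys or functional dependencies (FDs) was left open in [11], even for fixed queries. We answer this question.

### 1.1 Our Contributions

We classify all pairs of a set of FDs and a conjunctive query, allowing constants and self-joins. Assume RP ≠ NP and exclude two trivial kinds of query. Then an FPRAS exists exactly when the FDs of every relation have, up to equivalence, a *left-hand side (LHS) chain*. Among sets of keys, primary keys are therefore the exact limit. This contrasts with uniform operations, where every set of keys admits an FPRAS in data complexity [11]. Moreover, one relation without an LHS chain makes every non-trivial query over the schema hard, including queries that mention only relations with primary keys.

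On the positive side, we extend the combined FPRAS of [12] for uniform sequences to all sets of FDs with an LHS chain, with the FDs as part of the input. For these sets we also count the repairing sequences exactly, and sample them uniformly.

LHS chains come from the work of Livshits, Kimelfeld, and Wijsen [18], where they mark the boundary for counting subset repairs exactly. The two structural facts that we need are from that work: LHS chains give conflict graphs that are cographs, and all other sets of FDs can simulate two keys. We include short proofs. For subset repairs, LHS chains are also known to give an FPRAS in data complexity [10]. These results count outcomes of the repairing process and do not transfer to sequences.

Our lower bound relates repairing sequences to *shellings*, the orders of the edges of a graph in which every prefix is connected [14]. Arenas, Schild, and Subercaseaux [5] proved that counting shellings exactly is ♯P-complete. We need hardness of approximation, and we need to extract it from the probability of an arbitrary fixed query. The main new step is a gadget in which a ratio of shelling counts determines the typical length of a repairing sequence. The query then observes this length, as in Example 1.1. Around this gadget we use the reduction from vertex cover to Steiner tree [7], and the blow-up and telescoping techniques of approximate counting [16].

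For the upper bound we encode sequences as trees and apply the FPRAS for tree automata of [4]. Shaping the trees after a decomposition of the query is an idea of [8, 12], and writing large indices along paths follows [12]. The new ingredient is a decomposition of the repairing sequences of an arbitrary cograph.

## 2 Preliminaries

**Relational Databases.** A schema is a finite set of relation names, each with a tuple of attributes. A fact over $R$ assigns a constant $f[A]$ to each attribute $A$ of $R$. A database $D$ is a finite set of facts, and $|D|$ is their number.

**Functional Dependencies.** An FD $R:X\to Y$ requires that $R$-facts agreeing on the attribute set $X$ also agree on $Y$. A database is *consistent* w.r.t. a set $\Sigma$ of FDs if it satisfies all of them.

A set $Z$ of attributes of $R$ is *closed* if $X\subseteq Z$ implies $Y\subseteq Z$ for every $R:X\to Y$ in $\Sigma$. Intersections of closed sets are closed, and $\mathrm{cl}(Z)$ denotes the least closed superset of $Z$. Two sets of FDs are equivalent exactly when they have the same closed sets. We call $R$, and its facts, *constrained* if some set of attributes of $R$ is not closed.

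We say that $R$ *has an LHS chain* if its FDs are equivalent to a set whose left-hand sides are totally ordered by inclusion. The set $\Sigma$ has an LHS chain if every relation does. So the term always means "up to equivalence".

**Conflict Graphs.** Two $R$-facts *conflict* if together they violate $\Sigma$, that is, if the set of attributes on which they agree is not closed. The *conflict graph* of $D$ has the facts as vertices and the conflicts as edges.

The *join* of two disjoint graphs adds all edges between them. A *cotree* is a binary tree that builds a graph by disjoint unions and joins, starting from leaves with one vertex or none. A graph has a cotree exactly when it has no induced path on four vertices. Such graphs are called *cographs*, and a cotree can be found in polynomial time [13].

**Lemma 2.1** (cf. [18]).

1. *A relation has an LHS chain if and only if the intersection of any two of its non-closed sets is non-closed.*
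2. *If $\Sigma$ has an LHS chain, then every conflict graph is a cograph.*

**Conjunctive Queries.** A conjunctive query (CQ) $Q$ has the form $\mathrm{Ans}(\bar x)\text{ :- }R_1(\bar y_1),\dots,R_n(\bar y_n)$, where the atoms contain variables and constants. We have $\bar c\in Q(D)$ if some assignment sends $\bar x$ to $\bar c$ and every atom into $D$. A *self-join atom* is one whose relation name also occurs in another atom.

A *generalized hypertree decomposition* of $Q$ is a tree in which each vertex $v$ has a set $\chi(v)$ of non-answer variables and a set $\lambda(v)$ of atoms that contain them. The non-answer variables of each atom must lie together in some $\chi(v)$, and the vertices containing a given variable must form a subtree. The width is $\max_v|\lambda(v)|$, and the generalized hypertreewidth of $Q$ is the least possible width. If it is at most a constant $k$, then a decomposition of width at most $3k+1$ is computable in polynomial time [1, 15].

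## 3 Uniform Operational CQA

We recall the definitions of [9, 11].

**Definition 3.1 (Repairing Sequence).** An operation $-F$ deletes the non-empty set $F$ from the current database. It is *justified* if $F\subseteq\{f,g\}$ for two conflicting facts $f,g$ of that database. A *complete repairing sequence* of $D$ is a sequence $s$ of justified operations that starts from $D$ and ends in a consistent database $s(D)$. We write $\mathsf{CRS}(D,\Sigma)$ for the set of these sequences. The facts of $s(D)$ are the *survivors* of $s$. ∎

If there are no conflicts between two parts of $D$, then the complete sequences of $D$ are the interleavings of complete sequences of the parts. Sequences of lengths $\ell$ and $\ell'$ have $\binom{\ell+\ell'}{\ell}$ interleavings.

The *sequence relative frequency* of a tuple $\bar c$ is
$$\mathsf{RF}(D,\Sigma,Q,\bar c)=\frac{|\{s\in\mathsf{CRS}(D,\Sigma):\bar c\in Q(s(D))\}|}{|\mathsf{CRS}(D,\Sigma)|}.$$

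### 3.1 Problem of Interest

Fix a schema, a set $\Sigma$ of FDs, and a CQ $Q$.

> **PROBLEM:** $\mathsf{OCQA}^{\mathsf{us}}(\Sigma,Q)$
> **INPUT:** A database $D$ over the schema and a tuple $\bar c$ of its constants.
> **OUTPUT:** $\mathsf{RF}(D,\Sigma,Q,\bar c)$.

An *FPRAS* also receives $\epsilon,\delta>0$ and runs in time polynomial in the input size, $1/\epsilon$, and $\log(1/\delta)$. With probability at least $1-\delta$, its error is at most $\epsilon\cdot\mathsf{RF}$. An *additive scheme* is defined likewise with error at most $\epsilon$. Every FPRAS is an additive scheme.

Call $Q$ *trivial* for $\Sigma$ if it mentions no constrained relation, or has no answer over any consistent database. In the first case deletions do not affect $Q$, and in the second case $\mathsf{RF}=0$. In both cases the problem is solvable exactly in polynomial time. Our main result covers all other queries.

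**Theorem 3.2.** *Let $\Sigma$ be a set of FDs and $Q$ a CQ that is not trivial for $\Sigma$.*

1. *If $\Sigma$ has an LHS chain, then $\mathsf{OCQA}^{\mathsf{us}}(\Sigma,Q)$ admits an FPRAS.*
2. *Otherwise, unless RP = NP, it admits no additive scheme, and hence no FPRAS.*

Item (1) is a special case of a result on combined complexity, in which $m=0$ gives the self-join-free queries.

**Theorem 3.3.** *Fix $k>0$ and $m\ge0$. There is an FPRAS for $\mathsf{RF}(D,\Sigma,Q,\bar c)$ with all four arguments as input, provided that $\Sigma$ has an LHS chain, and $Q$ has generalized hypertreewidth at most $k$ and at most $m$ self-join atoms.*

Neither restriction on $Q$ can be dropped unless RP = NP, already for primary keys [12]. The chain condition also governs counting and sampling.

**Theorem 3.4.** *Let $\Sigma$ be a set of FDs.*

1. *If $\Sigma$ has an LHS chain, then $|\mathsf{CRS}(D,\Sigma)|$ is computable in polynomial time, and a uniform element of $\mathsf{CRS}(D,\Sigma)$ can be drawn in expected polynomial time.*
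2. *Suppose that a relation $R$ has no LHS chain. Unless RP = NP, no randomized polynomial-time algorithm does any of the following, with success probability $3/4$ in (a) and (b):*
   - *(a) approximate $|\mathsf{CRS}(D,\Sigma)|$ within a factor $2^{|D|^\eta}$, where $\eta>0$ is an absolute constant;*
   - *(b) approximate $\mathsf{RF}$ for the query $\mathrm{Ans}()\text{ :- }R(x_1,\dots,x_n)$ within additive error $1/100$;*
   - *(c) sample $\mathsf{CRS}(D,\Sigma)$ within total variation distance $1/200$ of uniform.*

### 3.2 Plan of Attack

Suppose that we add unrelated conflicts that take $L$ operations to resolve. As $L$ grows, the uniform distribution favors ever longer sequences on the original database. At some threshold, the longest possible length takes over. In Section 4 we show that every non-trivial query can locate this threshold, and that a product of such thresholds approximates the size of a minimum vertex cover. Section 5 proves the upper bounds. The proofs of the lemmas and of Proposition 4.3 are in the appendices.

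## 4 Inapproximability Beyond LHS Chains

In this section $R$ is a relation without an LHS chain.

### 4.1 Sequences and Edge Orders

**Encoding Graphs.** By Lemma 2.1, $R$ has non-closed sets $X,Y$ such that $Z=X\cap Y$ is closed. Let $C=\mathrm{cl}(\emptyset)\subseteq Z$, and fix any tuple $\bar z$ of constants for $C$. Given a bipartite graph, we encode an edge with left end $u$ and right end $w$ by the $R$-fact that has $\bar z$ on $C$ and the following fresh constant in each other attribute $A$:
$$\langle A\rangle\ \text{ if }A\in Z\setminus C,\qquad\langle A,u\rangle\ \text{ if }A\in X\setminus Z,\qquad\langle A,w\rangle\ \text{ if }A\in Y\setminus Z,\qquad\langle A,u,w\rangle\ \text{ otherwise}.$$

The facts of two distinct edges agree exactly on $X$ if the edges share their left end, on $Y$ if they share their right end, and on $Z$ otherwise. Hence they conflict exactly when the edges *touch*, that is, share a vertex. We identify edges with facts and speak of the complete sequences of a bipartite graph.

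**Deficit.** Let $G$ be a connected bipartite graph with $N\ge2$ edges. The *deficit* of a complete sequence $s$ is $N-|s|$. It equals the number of survivors plus the number of operations that delete a pair. Put
$$v_d(G)=\frac{\text{number of complete sequences of }G\text{ with deficit }d}{(N-d)!}.$$

Suppose that $G$ is part of a database and has no conflicts with the rest. Condition a uniform complete sequence on its subsequence outside $G$, of length $\ell$. Counting interleavings gives
$$\Pr[\text{the deficit on }G\text{ is }d]\ \propto\ v_d(G)\,(\ell+N-d)!.\tag{1}$$

**Seeds.** In a linear order of the edges of $G$, a *seed* is an edge that touches no earlier edge. Let $p_d(G)$ be the probability that a uniformly random order has at most $d$ seeds. The orders with one seed are the shellings.

**Lemma 4.1.** *Every complete sequence of $G$ has deficit at least $1$. For $1\le d\le N$:*

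1. $p_d(G)-p_{d-1}(G)\le v_d(G)\le N^{3d}p_d(G)$.
2. *If $G$ has diameter less than $\Delta$, then $p_{d+1}(G)\le N^{\Delta}p_d(G)$.*

### 4.2 Locating a Threshold with a Query

By (1), deficit $1$ overtakes deficit $2$ when $\ell$ is near
$$\theta(G)=v_2(G)/v_1(G).$$
We use graphs in which larger deficits are negligible at that point.

**Definition 4.2 (Sharp Graph).** For an integer $c$, the graph $G$ is *$c$-sharp* if $N^8\le\theta(G)\le N^c$ and, for all $d\ge2$,
$$v_d(G)\le\big(\theta(G)/N^3\big)^{d-2}\,v_2(G).\qquad∎$$

**Proposition 4.3.** *Let $Q$ be non-trivial for $\Sigma$, and suppose that $\mathsf{OCQA}^{\mathsf{us}}(\Sigma,Q)$ has an additive scheme. For every $c$, some randomized algorithm does the following in time polynomial in $N$ and $\log(1/\delta)$. Given a sufficiently large $c$-sharp graph $G$, it outputs with probability at least $1-\delta$ a number $L$ such that*
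$$\theta(G)/N^2\le L\le N\theta(G).$$
*For the query of Theorem 3.4(2b), an algorithm with additive error $1/100$ can replace the additive scheme.*

A polynomial error may seem too coarse to be useful. Its exponent, however, is an absolute constant, while the exponent of the quantity being measured can be made as large as we wish.

### 4.3 The Reduction

Let $\Gamma$ be a graph of maximum degree three with $q$ vertices and $n\le3q/2$ edges, and let $\mathrm{vc}(\Gamma)$ be the size of its smallest vertex cover. There is a constant $\gamma>0$ such that estimating $\mathrm{vc}(\Gamma)$ within $\pm\gamma q$ is NP-hard [2, 6].

Fix an integer $B\ge5$ and an even integer $J>0$ with $44/B+30/J<\gamma$, and put
$$\Delta=4J+3,\qquad j=2B\Delta+50,\qquad b=q^B,\qquad S=4qJ.$$
We assume throughout that $q$ is large compared with the constants $B,J,\Delta,j$.

**The Graphs $H_i$.** Take a *hub*, a node for each vertex of $\Gamma$, and *terminals* $y_1,\dots,y_n$ for the edges of $\Gamma$. Link the hub to every vertex node, and each terminal to the nodes of its two ends. Replace each link by a path of $J$ edges. The result is the *skeleton*, which has at most $S$ edges.

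The graph $H_0$ is the skeleton with $b$ pendant edges at the hub and $q^4$ pendant edges at each terminal. The graph $H_i$ is $H_{i-1}$ with $b+j$ more pendant edges at $y_i$.

A shelling of $H_n$ cannot use the many pendant edges at a terminal before reaching that terminal. Their number is therefore governed by the smallest tree connecting the hub and the terminals.

**Lemma 4.4.** *We have $p_1(H_i)\ge(2qb)^{-S}$ for all $i$, and $p_1(H_0)\ge q^{-7S}$. Moreover,*
$$q^{-4S}\ \le\ p_1(H_n)\cdot b^{J(n+\mathrm{vc}(\Gamma))}\ \le\ q^{4S}.$$

**The Graphs $G_i$.** Obtain $G_i$ from $H_{i-1}$ by attaching a new path of $j$ edges at $y_i$, with $b$ pendant edges at its far end. An order of $G_i$ must either cross this path very early or spend a second seed beyond it. The threshold compares these two options.

All the graphs $H_i$ and $G_i$ are connected and bipartite, and have between $b$ and $2qb\le b^2$ edges. Each $H_i$ has diameter less than $\Delta$.

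**Lemma 4.5.** *The graph $G_i$ is $(\Delta+j+7)$-sharp. If $N$ is its number of edges and $\rho_i=p_1(H_{i-1})/p_1(H_i)$, then*
$$N^{-7}\,b^j\rho_i\ \le\ \theta(G_i)\ \le\ N^{9}\,b^j\rho_i.$$

**The Proof of Theorem 3.2(2).** Suppose that an additive scheme exists. Apply Proposition 4.3 to each $G_i$ with $\delta=1/(4n)$, obtaining numbers $L_i$. With probability at least $3/4$, each $L_i/b^j$ is within a factor $N^{10}\le b^{20}$ of $\rho_i$. Their product is then within a factor $b^{30q}$ of $p_1(H_0)/p_1(H_n)$.

By Lemma 4.4, the latter ratio is within a factor $q^{11S}=b^{44qJ/B}$ of $b^{J(n+\mathrm{vc}(\Gamma))}$. Hence
$$\left|\frac1J\sum_{i=1}^n\log_b\frac{L_i}{b^j}\;-\;n\;-\;\mathrm{vc}(\Gamma)\right|\ \le\ q\left(\frac{44}{B}+\frac{30}{J}\right)\ <\ \gamma q.$$
So NP ⊆ BPP, which implies RP = NP [17]. ∎

**The Proof of Theorem 3.4(2).** The same argument gives (b), by the last sentence of Proposition 4.3. Averaging over samples reduces (b) to (c).

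For (a), let $H_n$ have $N$ edges, and let $D$ encode $H_n$ together with $L=N^{\Delta+4}$ disjoint paths of two edges. Each path takes exactly one operation, chosen in three ways. Thus
$$|\mathsf{CRS}(D,\Sigma)|=3^L\sum_{d\ge1}v_d(H_n)\,(L+N-d)!.$$
Lemma 4.1 gives $v_1\ge p_1$ and $v_d\le N^{3d+\Delta(d-1)}p_1$. So the sum lies between $1$ and $2N^3$ times $(L+N-1)!\,p_1(H_n)$.

By Lemma 4.4, an approximation within a factor $2^q$ now determines $\mathrm{vc}(\Gamma)$ within $16q/B+o(q)<\gamma q$. Finally, $|D|\le q^{1/\eta}$ for an absolute constant $\eta>0$. ∎

## 5 Combined Approximation

Now let $\Sigma$ have an LHS chain, so that the conflict graph is a cograph. In this section graphs are conflict graphs, and their vertices are the facts.

The difficulty lies in joins. As long as both sides of a join are non-empty, any fact may be deleted, including one with no conflict on its own side. So a sequence need not restrict to repairing sequences of the two sides. We therefore count more general objects, which set aside some facts and some pairs to be deleted for outside reasons.

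**Definition 5.1 (Record).** A *record* of a graph $G$ is a triple $(U,M,s)$, where $U$ is a set of vertices, $M$ is a matching of $G-U$, and $s$ is a complete repairing sequence of the induced graph $G[U]$. Its *type* is $(|U|,|M|,|s|)$, and its survivors are those of $s$. ∎

**Lemma 5.2.** *Let $G$ be the disjoint union or the join of $G_1$ and $G_2$. There is a map $r\mapsto(r_1,r_2)$ from records of $G$ to pairs of records of $G_1$ and $G_2$ with the following properties.*

1. *The survivors of $r$ are those of $r_1$ together with those of $r_2$.*
2. *If $r_1,r_2$ have types $\sigma_1,\sigma_2$, then the number of their preimages of type $\sigma$ is a number $\mu(\sigma,\sigma_1,\sigma_2)$ that does not otherwise depend on $r_1,r_2$.*
3. *This number is computable in polynomial time. If it is positive, a uniform preimage of type $\sigma$ can be drawn in expected polynomial time.*

**Encoding Sequences.** Fix a cotree of the conflict graph of $D$. An empty leaf has one record, of type $(0,0,0)$. A leaf with one fact has one record of type $(1,0,0)$, in which the fact survives, and one of type $(0,0,0)$.

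A *valid labeling* gives each leaf one of its types, and each inner node $u$ a type $\sigma$ and an index $i$ with
$$0\le i<\mu_u(\sigma,\sigma_1,\sigma_2).$$
Here $\sigma_1,\sigma_2$ are the types of the children, and $\mu_u$ is given by Lemma 5.2. We require the root type to have the form $(|D|,0,\ell)$.

Records of such a type are exactly the complete sequences of $D$. By induction on the cotree, valid labelings are in bijection with $\mathsf{CRS}(D,\Sigma)$, and a fact survives exactly when its leaf has type $(1,0,0)$.

**The Proof of Theorem 3.4(1).** There are polynomially many types. The number $T_u(\sigma)$ of records of type $\sigma$ at a node $u$ with children $u_1,u_2$ satisfies
$$T_u(\sigma)=\sum_{\sigma_1,\sigma_2}\mu_u(\sigma,\sigma_1,\sigma_2)\,T_{u_1}(\sigma_1)\,T_{u_2}(\sigma_2).$$
These numbers have polynomially many bits. So we can count the complete sequences of each length in polynomial time. To sample, choose the types from the root down in proportion to these counts, and then choose uniform preimages from the leaves up. ∎

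**The Proof of Theorem 3.3.** We use the following result of [4]. Given a non-deterministic tree automaton and a number $t$ in unary, there is an FPRAS for the number of ordered labeled trees with $t$ nodes that it accepts. The denominator of $\mathsf{RF}$ is computed exactly as above, also when $\Sigma$ is part of the input. It remains to express the numerator as such a number of trees.

*The query.* Substitute $\bar c$ for the answer variables. Return $0$ if this is impossible or if some relation of $Q$ has no facts. Compute a rooted decomposition of width at most $3k+1$, and assign each atom to a vertex $v$ such that $\chi(v)$ contains its variables.

Let $\Xi_v$ consist of the restrictions to $\chi(v)$ of the assignments that send $\lambda(v)$ into $D$. This set has polynomial size. By the subtree condition, $D'\subseteq D$ satisfies the query exactly when there are $\xi_v\in\Xi_v$ that agree along the edges of the decomposition and send the atoms assigned to their vertices into $D'$.

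*The trees.* Take a cotree for each relation of $D$. If the relation occurs in exactly one atom, hang its cotree below the vertex of that atom. Otherwise hang it below the root. Regard the vertices of the decomposition as union nodes, and make the tree binary by copying these vertices and adding empty leaves. Facts of different relations never conflict, so this is a cotree for $D$.

Write each valid labeling as a tree of one fixed shape. Every inner node becomes a path that carries its type and then its index, in binary with a fixed polynomial number of bits. Leaves carry their types.

*The automaton.* The state stores the current position in this shape. At an inner node, the automaton guesses the types of the children, compares the index with $\mu_u(\sigma,\sigma_1,\sigma_2)$ bit by bit, and verifies its guesses at the children. It also checks the types of the root and the leaves. This verifies that the labeling is valid.

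At the same time, it checks the query as follows.

- At the root, it guesses a fact of $D$ for each self-join atom and carries these facts everywhere.
- At the copies of $v$, it holds some $\xi_v\in\Xi_v$ that agrees with the parent's choice and sends the self-join atoms assigned to $v$ to their guessed facts.
- For each other atom assigned to $v$, it checks that the image under $\xi_v$ is in $D$, and carries this fact into the cotree of its relation.
- At the leaf of any carried fact, it requires the type $(1,0,0)$.

A state holds a position, a constant number of types, a comparison flag, one assignment, and at most $m+1$ facts. The automaton is therefore constructible in polynomial time. It accepts exactly one tree for each complete sequence $s$ with $\bar c\in Q(s(D))$, and no other trees. ∎

## 6 Concluding Remark

Under uniform sequences, and assuming RP ≠ NP, approximability for non-trivial fixed queries depends on the FDs alone. The reason is that interleaving makes each constrained relation sensitive to the length of the repairing process in all the others. We have not determined which queries can be evaluated exactly in polynomial time under an LHS chain. Our lower bound also uses deletions of pairs, so it does not cover the variant of [11] in which every operation deletes a single fact.

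## A Proof of Lemma 2.1

**Item (1).** Closed sets are invariant under equivalence, so suppose that the left-hand sides form a chain. Let $W,W'$ be non-closed, witnessed by FDs $X\to Y$ and $X'\to Y'$ respectively, where $X\subseteq X'$ without loss of generality. Then $W\cap W'$ contains $X$ but not $Y$, so it is not closed.

Conversely, suppose that intersections of non-closed sets are non-closed. If every set is closed, there is nothing to prove. Otherwise let $X_1$ be the least non-closed set, and let $X_{i+1}$ be the least non-closed superset of $\mathrm{cl}(X_i)$, as long as one exists. The FDs $X_i\to\mathrm{cl}(X_i)$ follow from $\Sigma$, and their left-hand sides form a chain.

Given a non-closed $W$, take the largest $i$ with $X_i\subseteq W$. Then $\mathrm{cl}(X_i)\not\subseteq W$, since otherwise $X_{i+1}$ would exist and lie in $W$. So these FDs have the same closed sets as $\Sigma$.

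**Item (2).** Suppose that four facts induce a path. They belong to one relation. Let $W$ be the set of attributes on which all four agree. The path is connected, so $W$ is the intersection of the agreement sets of its three edges, and is non-closed by item (1). The complement of the path is also connected, so $W$ is the intersection of the agreement sets of the three non-edges, and is closed. This is a contradiction. ∎

## B Proof of Lemma 4.1

A sequence without survivors must end by deleting a pair. So the deficit is at least $1$.

**Item (1).** Take an order with exactly $d$ seeds. No two seeds touch. Keep the seeds and delete the other edges singly, from last to first. Each deleted edge touches an earlier edge, so this is a complete sequence of deficit $d$. A sequence arises from at most $N!/(N-d)!$ orders, which gives the lower bound.

Conversely, take a sequence of deficit $d$. List its survivors, and then the deleted edges in reverse order of deletion, with the two edges of a pair next to each other. Only a survivor or the first edge of a pair can be a seed, so this order has at most $d$ seeds. The sequence is determined by the order, these $d$ positions, and the number of survivors. Hence
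$$v_d\le(d+1)\binom Nd\frac{N!}{(N-d)!}\,p_d\le N^{3d}p_d.$$

**Item (2).** Take an order with exactly $d+1$ seeds, and a shortest path connecting its first edge to its second seed. Move the edges of this path, in path order, to just after the first edge. The moved edges are not seeds, and no other edge loses a predecessor. The second seed is no longer a seed, so at most $d$ seeds remain.

The old order is determined by the new order and the list of old positions of the moved edges. This list has fewer than $\Delta$ entries. So $p_{d+1}\le(1+N+\dots+N^{\Delta-1})\,p_d\le N^\Delta p_d$. ∎

## C Proof of Proposition 4.3

Write $\theta=\theta(G)$. Call $L$ *high* if $L\ge N\theta$, and *low* if $\theta/N^2\le L\le\theta/N$. We construct a test that distinguishes high from low values in time polynomial in $L$. Its error probability can be reduced by repetition.

Given the test, try $L=N^{c+1},N^c,\dots,N^6$, and output the first value declared low. Some value in this list is low. So, if no test errs, the output lies in $[\theta/N^2,N\theta]$. All asymptotics below are for $N\to\infty$.

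### C.1 The Deficit

Our databases consist of $G$ and other facts that do not conflict with $G$. The complete sequences of the other facts will have lengths $\ell\in[L,2L]$. Condition on any one of them, and let $w_d$ be the weight of deficit $d$ in (1). Ratios of consecutive factorials in (1) lie in $[L,3L]$. Sharpness gives the following bounds.

- If $L$ is high, then $w_d/w_1\le(\theta/L)^{d-1}\le N^{-(d-1)}$.
- If $L$ is low, then $w_1/w_2\le3L/\theta\le3/N$, and $w_d/w_2\le(\theta/(N^3L))^{d-2}\le N^{-(d-2)}$ for $d\ge2$.

Therefore, under each such conditioning, and hence also without it,
$$\mathbb E|d-1|=O(1/N)\ \text{ for high }L,\qquad\mathbb E|d-2|=O(1/N)\ \text{ for low }L.\tag{2}$$

### C.2 A Minimal Witness

Fix a tuple $\bar c$ that is an answer to $Q$ over some consistent database. A *witness* is a pair $(W,h)$ such that:

- $h$ is an $R$-fact whose constants outside $C$ are pairwise distinct and occur nowhere else in $h$, $W$, $Q$, or $\bar c$;
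- $W\cup\{h\}$ is consistent and $\bar c\in Q(W\cup\{h\})$.

Witnesses exist. Take a consistent $W$ with $\bar c\in Q(W)$. Its $R$-facts all agree on $C$, and we let $h$ agree with them exactly on this closed set.

Fix a witness in which $W$ has the fewest constrained facts. In the encoding of Section 4.1, take $\bar z$ to be the restriction of $h$ to $C$. We distinguish two cases.

### C.3 The Set $W$ Contains a Constrained Fact

**A fixed database.** Let $f\in W$ be constrained. If $f$ is an $R$-fact, let $X_0$ be minimal among the non-closed sets containing $C$. Such sets exist, since $C\subseteq X$. Otherwise, let $X_0$ be a minimal non-closed set of the relation of $f$.

Let $g,g'$ agree with $f$ on $X_0$ and have fresh constants elsewhere. Let $F\ni f$ be the set of facts of $W$, in the relation of $f$, that agree with $f$ on $X_0$. Then $g$ and $g'$ conflict with each other and with all of $F$. By the minimality of $X_0$, they conflict with no other fact of $W\cup\{h\}$.

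Call a sequence *successful* if $\bar c$ is an answer over its result. We define a database $D_0$ in which the fraction of successful sequences differs between lengths $1$ and $2$.

- If $|F|\ge2$, let $D_0=W\cup\{h,g\}$. The sequence $-g$ has length $1$ and is successful. Complete sequences of length $2$ exist, such as $-f,-g$. Each of them deletes at least two constrained facts, so none is successful, by the minimality of the witness.
- If $|F|=1$, let $D_0=W\cup\{h,g,g'\}$. The conflicts form a triangle, as in Example 1.1. Deleting the whole triangle is unsuccessful, again by minimality. Suppose that $e\ge1$ of its three facts give success as the sole survivor of the triangle. The successful fractions at lengths $1$ and $2$ are then $e/3$ and $2e/9$.

Consider the rational function
$$\varphi(t)=\frac{\sum_{s\in\mathsf{CRS}(D_0,\Sigma),\ s\text{ successful}}\binom{t+|s|}{|s|}}{\sum_{s\in\mathsf{CRS}(D_0,\Sigma)}\binom{t+|s|}{|s|}}.$$
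The polynomials $\binom{t+\ell}{\ell}$ have distinct degrees and are linearly independent. So $\varphi$ could be constant only if all lengths had the same successful fraction. Hence there are constants $\alpha\ne0$ and $a\ge0$ such that
$$\varphi(t+1)-\varphi(t)=(\alpha+o(1))\,t^{-a}\qquad(t\to\infty).\tag{3}$$

**The test.** Let $D$ consist of $D_0$ and the encoding of $G$ together with $L$ disjoint paths of two edges. The encoded facts agree with each $R$-fact of $D_0$ exactly on $C$, so there are no conflicts between the two parts. Each path takes one operation and $D_0$ has constant size, so (2) applies.

The encoded facts do not affect the answer $\bar c$. Indeed, $h$ has no conflicts and always survives. The map that sends each constant $\langle A,\dots\rangle$ to $h[A]$ takes every encoded fact to $h$, and fixes $D_0$, $Q$, and $\bar c$.

If the deficit on $G$ is $d$, there are $L+N-d$ operations outside $D_0$. Thus $\mathsf{RF}=\mathbb E\,\varphi(L+N-d)$. Since $1\le d\le N=o(L)$, equation (3) yields
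$$\varphi(L+N-1)-\mathsf{RF}=(\alpha+o(1))\,L^{-a}\,\mathbb E[d-1].$$
By (2), the expectation is $o(1)$ for high $L$ and $1+o(1)$ for low $L$. An estimate of $\mathsf{RF}$ with additive error $|\alpha|L^{-a}/4$ distinguishes the two cases.

### C.4 The Set $W$ Contains No Constrained Fact

This case includes the query of Theorem 3.4(2b), for which $W=\emptyset$ gives a witness.

Let $D$ consist of $W$ and the encoding of $G$ together with a disjoint star of $2L+1$ edges. The complete sequences of the star have lengths in $[L,2L]$, so (2) applies.

If some encoded fact survives, then $\bar c$ is an answer, because $h$ can be mapped to that fact while fixing $W$, $Q$, and $\bar c$. If none survives, then $\bar c$ is not an answer, because $Q$ mentions a constrained relation. So $1-\mathsf{RF}$ is the probability that both $G$ and the star are emptied. Given the deficit $d$, the sequence on $G$ is uniform among those of deficit $d$, and independent of the sequence on the star.

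**Emptying $G$.** If $d=1$, the last operation acts on exactly two remaining edges. One of its three choices deletes both. So $G$ is emptied with probability $1/3$.

If $d=2$, an emptying sequence deletes exactly two pairs, one of them last. There are two kinds.

- The earlier pair touches no other edge present when it is deleted. For each of the two pairs, we may keep the operation or delete just one of its two edges. This gives nine complete sequences of deficit $2$. The original is recovered by adding each survivor to the operation that deleted the last edge touching it. So this kind forms at most $1/9$ of the sequences of deficit $2$.
- The earlier pair touches another edge still present. Listing the edges in reverse order of deletion, with that pair suitably ordered, gives an order with one seed. The order and the position of the pair determine the sequence. So there are at most $N\cdot N!\,p_1$ such sequences. They form a fraction at most $N^3p_1/v_2\le N^3/\theta=o(1)$.

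Thus, given $d=2$, the graph $G$ is emptied with probability at most $1/9+o(1)$.

**Emptying the star.** Let $\pi_d$ be the probability that the star is emptied, given $d$. Under this conditioning, a star sequence of length $\ell$ has weight $\binom{\ell+N-d}{\ell}$. The conflict graph of the star is a clique, so $\pi_1$ can be computed exactly by the recurrence of Section 5.

The ratio of the weights for $d=1$ and $d=2$ is $(\ell+N-1)/(N-1)$. It varies by a factor at most $2$ over $\ell\in[L,2L]$. Hence $\pi_2\le2\pi_1$.

We also have $\pi_1\ge1/4$. A star sequence that is not emptying has a single survivor $f$. If it ends with $-g$, replace that operation by $-\{f,g\}$. This map is two-to-one and preserves the weight. If it ends with a pair, insert $-f$ just before that pair. This map is injective and does not decrease the weight. So the non-emptying sequences weigh at most three times as much as the emptying ones.

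**The test.** For high $L$, equation (2) gives
$$1-\mathsf{RF}\ge(1/3-o(1))\,\pi_1.$$
For low $L$, equation (2) holds given each star sequence. So the star is emptied with probability at most $(1+o(1))\pi_2$, and
$$1-\mathsf{RF}\le(1/9+o(1))\,\pi_2\le(2/9+o(1))\,\pi_1.$$
Compare an estimate of $1-\mathsf{RF}$ with $5\pi_1/18$. The margin on either side is at least $1/72-o(1)$, so additive error $1/100$ suffices. ∎

## D Proof of Lemma 4.4

Here and in Appendix E, we generate a random order by giving the edges independent uniform *times* in $[0,1]$.

An order of $H_i$ has one seed if it begins with a fixed shelling of the skeleton. This has probability at least $(2qb)^{-S}$.

An order of $H_0$ has one seed if the following two independent events occur. First, it begins with a pendant edge of the hub. Second, among the at most $q^6$ edges that are not pendant edges of the hub, the skeleton comes first, in a fixed shelling that starts at the hub. This has probability at least $q^{-6S}/(2q)\ge q^{-7S}$.

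Let $K=J(n+\mathrm{vc}(\Gamma))\le S$. We claim that $K$ is the least number of edges in a connected subgraph containing the hub and all terminals. A minimal such subgraph is a tree made of whole links. Its vertex nodes form a vertex cover, so it has at least $n+\mathrm{vc}(\Gamma)$ links. Conversely, link the hub to a minimum cover, and each terminal to one node of that cover.

For the lower bound on $p_1(H_n)$, fix a shelling of the skeleton that begins with an optimal tree. Require these $K$ edges to come first in the whole order, and require all skeleton edges to appear in the fixed relative order. Every pendant edge touches the tree, so there is one seed. The probability is at least
$$(2qb)^{-K}/S!\ \ge\ q^{-4S}b^{-K}.$$

For the upper bound, let $\tau=q^2/b$. Except with probability $2qe^{-q^2}\le b^{-S}$, the hub and every terminal have a pendant edge of time at most $\tau$. If the order also has one seed, the edges of time at most $\tau$ form a connected graph, so they include at least $K$ skeleton edges. Hence
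$$p_1(H_n)\le b^{-S}+2^S\tau^K\le q^{4S}b^{-K}.\qquad∎$$

## E Proof of Lemma 4.5

Write $H=H_{i-1}$, $H^+=H_i$, $G=G_i$, and $y=y_i$. Let $e_1,\dots,e_j$ be the new path of $G$, starting at $y$. Call the $b$ pendant edges at its far end the *star*. Both $G$ and $H^+$ consist of $H$ and $b+j$ new edges.

Put $p=p_1(H)$ and $p^+=p_1(H^+)$. Deleting pendant edges preserves connected prefixes, so $\rho_i=p/p^+\ge1$.

### E.1 One Seed

We show that
$$N^{-2}\,b^{-j}p^+\ \le\ p_1(G)\ \le\ N\,b^{-j}p^+.\tag{4}$$

Let $a$ be the probability that an order of $H^+$ has one seed and begins in $H$. In any other order with one seed, move a fixed edge of $H$ at $y$ to the front. This keeps a single seed and is at most $(N-1)$-to-one. So $p^+/N\le a\le p^+$.

An order of $H^+$ is counted by $a$ exactly when its restriction to $H$ has one seed and all new edges follow the first edge of $H$ at $y$. In $G$ there is one further, independent condition: the new edges must begin with $e_1,\dots,e_j$, in this order. So the orders of $G$ with one seed that begin in $H$ have probability $a\cdot b!/(b+j)!$. This lies between $a(2b)^{-j}$ and $ab^{-j}$, which gives the lower bound in (4).

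Now take an order of $G$ with one seed that begins outside $H$. Let $t$ be such that its first edge is $e_t$, and put $t=j$ if it begins in the star. Three independent events must occur.

- The edges $e_1,\dots,e_t$ precede all of $H$. As $H$ has at least $b$ edges, this has probability at most $t!\,b^{-t}$.
- The edges $e_{t+1},\dots,e_j$ precede the whole star. This has probability at most $(j-t)!\,b^{-(j-t)}$.
- The restriction to $H$ has one seed and starts at $y$. This has probability at most $p^+$, since every extension of such an order to $H^+$ has one seed.

Summing over $t$ gives $p_1(G)\le(1+j\cdot j!)\,b^{-j}p^+$. This proves (4).

### E.2 Several Seeds

We show that
$$p_2(G)-p_1(G)\ge N^{-3}p,\qquad p_d(G)\le3N^{\Delta(d-2)}p\quad(d\ge2).\tag{5}$$

For the first inequality, require the order to begin with a star edge followed by an edge of $H$. Require also that the path appears in the relative order $e_j,\dots,e_1$, and that the restriction to $H$ has one seed. These events are independent, and together they give exactly two seeds. Their joint probability is at least $N^{-2}p/j!\ge N^{-3}p$.

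For the second, call an edge *early* if its time is at most $q^{-2}$, and *late* otherwise. Both the star and the set of edges of $H$ at $y$ have at least $q^4$ elements. So each contains an early edge, except with probability $2e^{-q^2}$, which is at most $p$ by Lemma 4.4. Assume that both do, and that the order has at most $d$ seeds.

A seed of the restriction to $H$ is also a seed of the whole order, with one possible exception. The exception is the first edge of $H$ at $y$, when $e_1$ precedes it. We distinguish two cases.

- All path edges are early. This has probability $q^{-2j}\le b^{-4\Delta}\le N^{-2\Delta}$. It is independent of the restriction to $H$, which has at most $d+1$ seeds.
- Some $e_t$ is late. Then the first edge among the star and $e_{t+1},\dots,e_j$ is a seed. If the exception occurs, then $e_1$ is early and precedes all edges of $H$ at $y$, so the first of $e_1,\dots,e_{t-1}$ is a further seed. Either way, the restriction to $H$ has at most $d-1$ seeds.

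Hence $p_d(G)\le p+N^{-2\Delta}p_{d+1}(H)+p_{d-1}(H)$. Applying Lemma 4.1(2) to $H$ proves (5).

### E.3 The Threshold

Lemma 4.1(1) turns (4) and (5) into
$$N^{-2}b^{-j}p^+\le v_1(G)\le N^4b^{-j}p^+,\qquad N^{-3}p\le v_2(G)\le N^7p.$$
Dividing gives the claimed estimate of $\theta(G)$.

Since $\rho_i\ge1$ and $N\le b^2$, we have $\theta(G)\ge N^{j/2-7}\ge N^{\Delta+16}$. For $d\ge3$, it follows that
$$v_d(G)\le N^{3d+4+\Delta(d-2)}\,v_2(G)\le N^{(\Delta+13)(d-2)}\,v_2(G)\le\big(\theta(G)/N^3\big)^{d-2}\,v_2(G).$$

Finally, $G$ has diameter less than $\Delta+j+1$. So Lemma 4.1 gives $\theta(G)\le N^6p_2(G)/p_1(G)\le N^{\Delta+j+7}$. ∎

## F Proof of Lemma 5.2

Let $V_i$ be the vertex set of $G_i$. Write $\sigma=(u,p,\ell)$ and $\sigma_i=(u_i,p_i,\ell_i)$.

**Disjoint Union.** Restrict $U$, $M$, and $s$ to each side. The preimages of a pair of records correspond to the interleavings of their sequences. So $\mu=\binom{\ell}{\ell_1}$ if $\sigma=\sigma_1+\sigma_2$, and $\mu=0$ otherwise.

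**Join.** Given $(U,M,s)$, follow $s$ from $U$ until the current set $U'$ first lies within one side. This may already hold for $U$, and it happens at the latest at the end of $s$. Split $s=s's''$ at that point. Let $M'$ consist of $M$ and the pairs deleted by $s'$. Define
$$r_i=\big(U'\cap V_i,\ \text{the edges of }M'\text{ inside }V_i,\ \text{the operations of }s''\text{ inside }V_i\big).$$
These are records, and property (1) holds.

We now count the preimages of a pair $(r_1,r_2)$. There are none if $u_1,u_2>0$. By symmetry, assume $u_2=0$, so that $r_1$ determines $U'$ and $s''$. Let $a_i=|V_i|-u_i-2p_i$ be the number of vertices of $V_i$ that are outside $U'$ and unmatched in $r_i$.

First choose the edges of $M'$ between the two sides. If there are $c$ of them, there are $\binom{a_1}{c}\binom{a_2}{c}c!$ choices. The vertices outside $U'$ are now divided into $A=a_1+a_2-2c$ singletons and $P=p_1+p_2+c$ pairs.

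It remains to choose $s'$, which is an ordered selection of these parts. The selection determines $U$, and the unselected pairs form $M$. To obtain type $\sigma$, we must select $y=P-p$ pairs and $x=\ell-\ell_1-y$ singletons, where $x,y\ge0$ and $u=u_1+x+2y$. Values of $c$ that violate these conditions contribute nothing.

If $x=y=0$, there is one selection. Otherwise, the last selected part together with $U'$ must meet both sides, by the definition of $U'$. This condition is also sufficient. It makes every set reached before $U'$ meet both sides, so each of its vertices has a neighbor in it, and every operation of $s'$ is justified.

The numbers of singletons and pairs that may come last are
$$(A^*,P^*)=\begin{cases}(a_2-c,\ p_2+c)&\text{if }u_1>0,\\ (0,\ c)&\text{if }u_1=0.\end{cases}$$
So the number of selections is
$$(x+y-1)!\left[A^*\binom{A-1}{x-1}\binom Py+P^*\binom Ax\binom{P-1}{y-1}\right],$$
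where binomial coefficients outside their usual range are zero.

Multiplying by the number of choices of the edges between the sides, and summing over $c$, gives $\mu(\sigma,\sigma_1,\sigma_2)$. This proves property (2), and the formula can be evaluated in polynomial time. Making each of the above choices in proportion to its number of completions gives a uniform preimage, which proves property (3). ∎
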